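# The Best Fixed Class Threads for Fisher Semi-Discriminant Analysis: An Exact Threshold in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fisher linear semi-discriminant analysis (FLsD) learns a speaker-discriminative projection without labels by treating short disjoint windows, called threads, as classes. We ask which threads are best when only the speakers' shares and their rate of change are known. We consider Gaussian speakers with an unknown common covariance, noise independent across frames, and a dimension $d$ proportional to the number of frames $n$. Overlapping threads of an explicit length $L$, combined by generalized least squares, give a direction with nonvanishing Fisher ratio on every speaker sequence, provided that $\lim d/(n-d)<2\rho^2\sum_{j\ge1}(1-j/L)_+^2$. Here $\rho$ is a lower bound on the $C-1$ Fisher eigenvalues of the $C$ speakers. Above this threshold, the leading direction of every fixed weighting of frame pairs fails on some sequence, and an associated detection problem is hard for polynomials of degree $o(n)$. For two equally active speakers, the threshold is asymptotically $9/4$ times that of the best disjoint windows as turns become long. When $L\ge2$ is an integer, an exponential-time search over threads succeeds strictly above the threshold.**

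***Index Terms*—Fisher linear discriminant analysis, low-degree polynomials, phase transition, speaker diarization.**

## I. Introduction

Before a recording can be divided among its speakers, one needs features in which their voices differ. Fisher's discriminant supplies such features, but it requires the very labels that are sought. Giannakopoulos and Petridis [1] avoid this circle by cutting the recording into short windows, called *class threads*, and treating each as a class. Their method, FLsD, is related to relevant component analysis [2], slow feature analysis [3] and its graph-based extension [4]. Each of these compares the total scatter with a second scatter matrix, built from a fixed weighting of pairs of frames.

The choice of weighting matters. Short threads pool few frames, whereas long threads straddle speaker changes. In [1] the length is tuned by hand, and segments adapted to the recording are mentioned as an alternative. The perturbation bounds given there assume single-speaker threads, so they do not address this choice. This study asks for the best threads, allowing any lengths, overlaps and weights. We measure them by the largest feature dimension they can handle, whatever the order in which the speakers talk.

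The closest statistical results concern two classes that alternate as a Markov chain in isotropic noise. Zhang and Weinberger [5], and then Karagulyan and Ndaoud [6], obtain minimax estimation rates from disjoint windows. Kaddouri and Ndaoud [7] find the sharp threshold for exact label recovery and the order of magnitude at which recovery begins. Since that onset is located only up to constant factors, these results cannot rank thread designs. They also take the shape of the noise covariance as known. Davis *et al.* [8] treat an unknown covariance, but with independent labels.

Sharp spectral thresholds are known in other models. The threshold of Bao *et al.* [9] for canonical correlations agrees with our formula for disjoint single-speaker threads. The idea of optimizing a threshold over a family of spectral methods comes from Mondelli and Montanari [10], and Aubin *et al.* [11] build the covariance of a prior into such a method; see [12], [13] for recent developments. In these works the law of the signal is given. Here the speaker sequence is arbitrary, and its least favorable law has to be found.

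For the Gaussian model of Section II-A, the contributions are the following.

- An explicit overlapping design is shown to attain the optimal threshold for the leading direction, among all fixed weightings (Theorems 1 and 2).
- A low-degree lower bound for affine-invariant detection is proved at the same threshold (Theorem 3).
- When the optimal thread length is an integer, threads selected in exponential time are shown to pass this threshold (Theorem 4).
- The exact threshold of the original FLsD is found for two equally active speakers (Theorem 5).

Section II defines the design and proves its optimality. Section III examines methods beyond fixed designs, Section IV compares with disjoint threads, and Section V discusses the scope of the results. The random matrix arguments are in the Appendix.

## II. Semi-Discriminant Analysis With Overlapping Threads

### A. Background and Setting

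A recording consists of independent frames $\mathbf x_t\sim\mathcal N(\boldsymbol\mu_{c(t)},\Sigma)$ in $\mathbb R^d$, $t=1,\dots,n$. The labels $c(t)\in\{1,\dots,C\}$, the means and $\Sigma\succ0$ are unknown and may depend on $n$. Time indices are cyclic. We let $n\to\infty$ with $d/n\to\gamma\in(0,1)$, and write

$$\kappa=\sqrt{\gamma/(1-\gamma)},\qquad m=n-1,\qquad r=C-1,\qquad d_0=d-r .$$

Fix positive speaker shares $\pi_1,\dots,\pi_C$ summing to one. With $\bar{\boldsymbol\mu}=\sum_c\pi_c\boldsymbol\mu_c$, the between-class scatter, the total scatter and the Fisher ratio are

$$S_b=\sum_c\pi_c(\boldsymbol\mu_c-\bar{\boldsymbol\mu})(\boldsymbol\mu_c-\bar{\boldsymbol\mu})^\top,\qquad S_m=S_b+\Sigma,\qquad F(\mathbf a)=\frac{\mathbf a^\top S_b\mathbf a}{\mathbf a^\top S_m\mathbf a}.$$

*Assumption 1:* For fixed $0<p<1-\sum_c\pi_c^2$ and $0<\rho<1$:

a) the fraction of frames of speaker $c$ tends to $\pi_c$;

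b) there are at most $pn+o(n)$ speaker changes;

c) the pencil $(S_b,S_m)$ has $r$ nonzero eigenvalues $\rho_1,\dots,\rho_r$, all at least $\rho$.

Such sequences of models are called *admissible*. A method returning $\hat{\mathbf a}$ *succeeds* if there is $\varepsilon>0$ such that, on every admissible sequence, $F(\hat{\mathbf a})\ge\varepsilon$ with probability tending to one (w.h.p.). It *fails* on a sequence if $F(\hat{\mathbf a})\to0$ in probability.

Let $J$ project onto $\mathcal H=\mathbf 1^\perp\subset\mathbb R^n$, and let $X$ be the centered $n\times d$ data matrix. Its columns lie in $\mathcal H$.

*Definition 1 (Thread Design):* A design is a deterministic symmetric $n\times n$ matrix $A$. Its leading direction is

$$\hat{\mathbf a}=\operatorname*{argmin}_{\mathbf a\ne0}\frac{\mathbf a^\top X^\top AX\mathbf a}{\mathbf a^\top X^\top X\mathbf a}.\tag{1}$$

In case of ties, $X\hat{\mathbf a}$ is drawn uniformly from the unit vectors attaining the minimum.

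FLsD is the design $I-\Pi$, where $\Pi$ averages within each thread. Graph Laplacians give the methods of [3], [4]. Only the compression of $A$ to $\mathcal H$ matters, and we identify the two.

As in [8], affine invariance lets us take $S_m=I$ and $S_b$ diagonal. Then

$$X=[\,Y\;\;G\,],\qquad Y=JY_0,\qquad (Y_0)_{ti}=\sqrt{\rho_i}\,f_i(c(t))+\sqrt{1-\rho_i}\,\xi_{ti}.\tag{2}$$

Here $1,f_1,\dots,f_r$ is an orthonormal basis of $L^2(\pi)$. The $\xi_{ti}$ are standard normal, the $d_0$ columns of $G$ are standard Gaussian in $\mathcal H$, and all are independent. Writing $\mathbf a=(\mathbf s,\mathbf w)$ with $\mathbf s\in\mathbb R^r$, we have

$$\rho\,\|\mathbf s\|^2/\|\mathbf a\|^2\le F(\mathbf a)\le\|\mathbf s\|^2/\|\mathbf a\|^2.\tag{3}$$

Moreover, $Y^\top Y/n\to I$ in probability. By the standard bounds for rectangular Gaussian matrices, w.h.p. all singular values of $G$ and $X$ are of order $\sqrt n$.

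### B. Definition of the Overlapping Design

Set

$$L=\frac{1-\sum_c\pi_c^2}{p},\qquad k_j=\Big(1-\frac{|j|}L\Big)_+,\qquad\Lambda=\Lambda(L)=\sum_{j\ne0}k_j^2 .\tag{4}$$

For integer $L$, $\Lambda=(L-1)(2L-1)/(3L)$. For two equally active speakers, $L$ is half the mean turn length $1/p$.

Let $K$ be the circulant matrix with entry $k_j$ at lag $j$. The number $Lk_j$ is the overlap of two intervals of length $L$ whose starting points are $|j|$ apart. Thus $K$ is a Gram matrix, and $K\succeq0$.

*Definition 2 (Overlapping Design):* For $\kappa^2<\Lambda$, let

$$A_*=\big((1-\beta)I+\beta K\big)^{-1},\qquad\beta=\kappa/\sqrt\Lambda.\tag{5}$$

The matrix being inverted is the covariance of white noise plus an independent offset for *every* window of length $L$. Hence $X^\top A_*X$ is a within-thread scatter in the sense of generalized least squares. The same recipe applied to disjoint windows of equal length returns the FLsD direction. The design does not depend on $\rho$, and it can be applied by the fast Fourier transform.

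### C. Optimality of the Overlapping Design

We first express the performance of a design through one statistic of the labels. Let $\mathbf u_c\in\mathcal H$ be the centered indicator vector of speaker $c$. For a symmetric operator $H$ on $\mathcal H$, define

$$\operatorname{sc}(H)=\frac{\sum_c\mathbf u_c^\top H\mathbf u_c}{\sum_c\|\mathbf u_c\|^2},\qquad Q_H=(1-\gamma)(I+\kappa H).$$

Call $H$ *$M$-regular* if $\|H\|$, $|\operatorname{tr}H|$ and $|\operatorname{tr}H^2-m|$ are at most $M$, and $I+\kappa H\succeq I/M$. Let $\Phi_H(\mathbf a)$ be the quotient in (1) for $A=Q_H^{-1}$.

*Lemma 1:* Given $M$ and $\alpha>0$, there are $\eta,\theta,\varepsilon>0$ with the following properties for every $\gamma\in[1/M,1-1/M]$.

a) Consider a deterministic family of at most $e^{\theta n}$ operators, all $M$-regular. W.h.p., $\Phi_H(\mathbf a)\le1-\eta$ implies $F(\mathbf a)\ge\varepsilon$, simultaneously for all $\mathbf a$ and all $H$ in the family. On a single-speaker recording, w.h.p. no such pair has $\Phi_H(\mathbf a)\le1-\eta$.

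b) If $H$ is $M$-regular and $\rho\operatorname{sc}(H)\ge\kappa+\alpha$, then w.h.p. $\min_{\mathbf a}\Phi_H(\mathbf a)\le1-\eta$.

The proof is in the Appendix. It remains to bound the score using only the rate of changes.

*Theorem 1:* If $\kappa^2<\rho^2\Lambda$, the design $A_*$ succeeds.

*Proof:* Let $\hat\pi_c$ be the empirical shares. The autocorrelation of the labels is

$$R_j=\frac{\sum_{c,t}u_c(t)u_c(t+j)}{\sum_c\|\mathbf u_c\|^2}=1-\frac{\#\{t:c(t+j)\ne c(t)\}}{n(1-\sum_c\hat\pi_c^2)} .$$

One change separates at most $|j|$ pairs at lag $j$. Hence $R_j\ge1-|j|/L-o(1)$, and

$$\sum_{j\ne0}k_jR_j\ge\Lambda-o(1).\tag{6}$$

So $H=(K-I)/\sqrt\Lambda$ has score at least $\sqrt\Lambda-o(1)$. It is regular, because $I+\kappa H\succeq(1-\beta)I$ and $\beta<\rho$. Since $Q_H^{-1}$ is a positive multiple of $A_*$, Lemma 1 applies. ∎

The converse rests on the next lemma, also proved in the Appendix. It places no condition on the spectrum of the design.

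*Lemma 2:* Let $A$ be any sequence of designs. The labels may be random, provided they are independent of the noise and satisfy Assumption 1a) in probability. Suppose there is $\kappa_0<\kappa$ such that

$$Y^\top HY\preceq(\kappa_0+o_P(1))\,nI\tag{7}$$

for every deterministic sequence of operators $H$ that are decreasing functions of $A$ with $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=m$. Then $F(\hat{\mathbf a})\to0$ in probability.

We now construct labels for which (6) is nearly an equality. The counting inequality above and the triangular covariance of a randomly shifted grid are classical in geostatistics [14].

*Definition 3 (Shifted-Grid Conversation):* Suppose $\kappa^2>\rho^2\Lambda$. Choose $L'>L$ such that $\Lambda'=\Lambda(L')$ satisfies $\kappa^2>\rho^2\Lambda'$, and an integer $n_0$ with $1/L'+1/n_0\le1/L$. Divide the recording into blocks of $n_0$ frames, the last possibly shorter. Independently in each block, lay down a grid of spacing $L'$ with a uniform shift, and give each cell an independent speaker drawn from $\pi$. Take all $\rho_i=\rho$.

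The expected rate of changes is at most $(1-\sum_c\pi_c^2)(1/L'+1/n_0)+o(1)\le p+o(1)$. By independence of the blocks, Assumption 1 holds almost surely. Two frames of one block at lag $j$ share a cell with probability $(1-|j|/L')_+$. The columns of $Y_0$ therefore have mean zero, are mutually uncorrelated, and have a common block-diagonal covariance $\Gamma$ with

$$\Gamma_{tt}=1,\qquad\|\Gamma-I\|_F^2\le n\rho^2\Lambda'.\tag{8}$$

*Theorem 2:* If $\kappa^2>\rho^2\Lambda$, the leading direction of every sequence of designs fails on some admissible sequence.

*Proof:* Use Definition 3. Let $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=m$, and extend $H$ by $H\mathbf 1=0$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E\,Y^\top HY=\operatorname{tr}\big(H(\Gamma-I)\big)\,I\preceq\rho\sqrt{\Lambda'}\,nI .$$

The blocks of $Y_0$ are independent and centered, with bounded size and bounded fourth moments. Each entry of $Y^\top HY=Y_0^\top HY_0$ thus has variance $O(\operatorname{tr}H^2)=O(n)$. So (7) holds with $\kappa_0=\rho\sqrt{\Lambda'}$, and $\mathbb EF(\hat{\mathbf a})\to0$. By Markov's inequality, we can select admissible deterministic labels along which the conditional expectation of $F(\hat{\mathbf a})$ tends to zero. ∎

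The optimal threshold over all fixed designs is therefore

$$\gamma_*=\frac{\rho^2\Lambda}{1+\rho^2\Lambda}.\tag{9}$$

## III. Beyond Fixed Threads

### A. Low-Degree Polynomials

Consider testing whether a recording contains more than one speaker. Below $\gamma_*$, Lemma 1 gives a test with vanishing error, based on one eigenvalue. Any test that is invariant under invertible affine maps of the features depends only on the column space of $X$. We present this space through $N=m-d$ vectors spanning its orthogonal complement in $\mathcal H$.

- Under $\mathbb Q$, the vectors are independent standard Gaussians in $\mathcal H$.
- Under $\mathbb P$, one draws $Y$ from Definition 3 and (2). The vectors are then independent standard Gaussians in $\mathcal H\cap\operatorname{range}(Y)^\perp$.

The complement of their span has exactly the law of $\operatorname{range}(X)$, for a single speaker under $\mathbb Q$ and for the shifted-grid conversation under $\mathbb P$. This is a negatively spiked Wishart model. We adapt the method of [15], [16] to a spike with dependent entries.

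*Theorem 3:* If $\gamma>\gamma_*$ and $D=o(n)$, then

$$\sup_{f\ne0,\ \deg f\le D}\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2}=O(1),\tag{10}$$

where $f$ ranges over polynomials in the coordinates of the $N$ vectors in $\mathcal H$.

*Proof:* Let $Y,Y'$ be independent copies, let $U,U'$ be orthonormal bases of their ranges, and put $S=U^\top U'$. For $0\le x<1$, consider the likelihood ratios of $N$ samples from $\mathcal N(0,I-xUU^\top)$ and from $\mathcal N(0,I-xU'U'^\top)$. A Gaussian integral gives their inner product in $L^2(\mathbb Q)$ as $\det(I-x^2SS^\top)^{-N/2}$.

The Hermite moments of these laws vanish in odd degree, and in degree $2j$ they are $x^j$ times those at $x=1$. So the left side of (10) is the expected sum of the coefficients of $x^{2j}$, $2j\le D$, in this inner product. Expanding its logarithm and using $\operatorname{tr}(SS^\top)^i\le\|S\|_F^{2i}$ bounds these coefficients by those of $(1-x^2\|S\|_F^2)^{-N/2}$. It thus suffices to bound

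$$\mathbb E\sum_{j\le D}\frac{\big((N/2+D)\|S\|_F^2\big)^j}{j!}.\tag{11}$$

Put $\sigma^2=1+\rho^2\Lambda'$, so that $(1-\gamma)\sigma^2<1$. Choose $\epsilon>0$ with $\epsilon^2n_0\le1$ and $(1-\gamma)\sigma^2(1+\epsilon)^2<(1-\epsilon)^3$. Let $\bar{\mathbf y},\bar{\mathbf y}'$ be the vectors of column means of $Y_0,Y_0'$, and set

$$Z=\big(Y_0^\top Y_0'/n,\ \epsilon\bar{\mathbf y}'\big)\in\mathbb R^{r^2+r}.$$

The coordinates of $Z$ are uncorrelated. Their variances are $\operatorname{tr}\Gamma^2/n^2$ or $\epsilon^2\mathbf 1^\top\Gamma\mathbf 1/n^2$, both at most $\sigma^2/n$. Also, $nZ$ is a sum over blocks of independent, centered, uniformly subexponential vectors. Bernstein's inequality and a finite net give $\delta>0$ such that

$$\Pr(\|Z\|\ge t)=O\big(e^{-(1-\epsilon)nt^2/(2\sigma^2)}\big),\qquad0\le t\le\delta.\tag{12}$$

Let $\mathcal E$ be the event that $\|Z\|\le\delta$, $\|\bar{\mathbf y}\|\le\epsilon^2$, and both $Y^\top Y$ and $Y'^\top Y'$ dominate $(1-\epsilon)nI$. Its complement has probability $e^{-\Omega(n)}$, again by Bernstein's inequality. Since $\|S\|_F^2\le r$, the sum in (11) is always at most $(O(n)/D)^D=e^{o(n)}$. The complement therefore contributes $o(1)$.

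On $\mathcal E$, the identity $Y^\top Y'/n=Y_0^\top Y_0'/n-\bar{\mathbf y}\bar{\mathbf y}'^\top$ gives $\|S\|_F\le\frac{1+\epsilon}{1-\epsilon}\|Z\|$. Bound the sum in (11) by the full exponential series and integrate against (12). By the choice of $\epsilon$, the result is $O(1)$. ∎

A bound such as (10) is commonly taken as evidence of computational hardness. It does not prove that every efficient test fails.

### B. Selecting Threads From the Recording

Unrestricted computation can pass $\gamma_*$, because the hardest conversations are rigid. When $L$ is an integer, a triangular autocorrelation forces almost every turn length to be a multiple of $L$.

*Lemma 3:* Let $L\ge2$ be an integer and $\zeta>0$. There are $j_0$ and $\delta>0$ such that, if $|R_j-k_j|\le\delta$ for $1\le j\le j_0$, then at most $\zeta n$ turns have a length not divisible by $L$.

*Proof:* Let $\Delta_t=\mathbf e_{c(t+1)}-\mathbf e_{c(t)}\in\mathbb R^C$, and let $n\nu_j$ count the turns of length $j$. Take $1\le j<j_0$ with $L\nmid j$. The second difference of $k$ vanishes at $j$, so

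$$\frac1n\sum_t\Delta_t^\top\Delta_{t+j}=\Big(1-\sum_c\hat\pi_c^2\Big)(2R_j-R_{j-1}-R_{j+1})\ge-4\delta .$$

Two consecutive changes at distance $j$ contribute at most $-1$ to the sum. Any other pair of changes at distance $j$ contributes at most $2$, and encloses a complete turn of some length $i<j$ with $L\nmid i$. Each such turn is enclosed by at most $j$ pairs. Hence

$$\nu_j\le4\delta+2j\sum_{i<j,\ L\nmid i}\nu_i .$$

By induction, the sum of these $\nu_j$ is $O_{j_0}(\delta)$. There are at most $n/j_0$ turns of length $j_0$ or more. Take $j_0\ge2/\zeta$, and then $\delta$ small. ∎

*Theorem 4:* If $L\ge2$ is an integer, there is $\gamma_+>\gamma_*$ such that, for every $\gamma\in[\gamma_*,\gamma_+)$, an affine-invariant method running in time $e^{O(n)}$ succeeds. It also distinguishes admissible recordings from single-speaker ones with vanishing error.

*Proof:* Put $\kappa_*=\rho\sqrt\Lambda$. Since $\Lambda<L-1$, we can fix $\alpha>0$ with $\rho\sqrt{L-1}\ge\kappa_*+3\alpha$. We restrict to $\kappa\in[\kappa_*,\kappa_*+\alpha]$ and build two families of operators.

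*First family.* Consider all partitions of the time circle into intervals of length $L$ and at most $\zeta Ln$ single frames. Let $\Pi$ be the averaging projection of such a partition, let $\lambda m$ be its rank on $\mathcal H$, and put

$$H_\Pi=(\Pi-\lambda I)/\sqrt{\lambda(1-\lambda)}.$$

Its eigenvalues are $\omega$ and $-1/\omega$, where $\omega=\sqrt{(1-\lambda)/\lambda}=\sqrt{L-1}+O(\zeta)+o(1)$. For small $\zeta$ we have $\rho\omega\ge\kappa+\alpha$, and these operators are $M$-regular with $M$ independent of $\zeta$ and $\kappa$. Take $\eta,\theta$ from Lemma 1. There are at most $L\sum_{i\le\zeta Ln}\binom ni$ partitions, and we now fix $\zeta$ so small that this is below $e^{\theta n}$.

If at most $\zeta n$ turns have a length not divisible by $L$, one of these partitions refines the turns. Its score is $\omega$, so Lemma 1b) applies to it.

*Second family.* Take $j_0,\delta$ from Lemma 3, where $\delta$ may be decreased. For $1\le j\le j_0$ and each sign, obtain $h$ from $(k_i)_{i\ne0}$ by adding $\pm\delta$ at the two lags $j$ and $-j$. Let $H_{j,\pm}$ be the circulant with zero diagonal and entries $h_i/\|h\|$.

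Suppose $|R_j-k_j|>\delta$, and choose the sign of $R_j-k_j$. By (6) and the inequality of means,

$$\sum_{i\ne0}h_iR_i\ge\Lambda\pm2\delta k_j+2\delta^2-o(1),\qquad\sqrt\Lambda\,\|h\|\le\frac{\Lambda+\|h\|^2}2=\Lambda\pm2\delta k_j+\delta^2 .$$

Thus $\operatorname{sc}(H_{j,\pm})\ge\sqrt\Lambda+\delta^2/(\sqrt\Lambda+2\delta)-o(1)$. Also, $H_{j,\pm}\succeq-\frac{1+2\delta}{\sqrt\Lambda-2\delta}I$ for small $\delta$. Since $\rho<1$, we can fix $\delta$ small, and then $\gamma_+>\gamma_*$, so that for all $\gamma\in[\gamma_*,\gamma_+)$ this family is regular and the score meets the condition of Lemma 1b). Let $\eta'$ be the corresponding constant.

*The method.* Minimize $\Phi_H(\mathbf a)$ over $\mathbf a$ and the first family, and return the minimizer if the value is at most $1-\eta$. Otherwise return the minimizer over the second family. By Lemmas 3 and 1b), w.h.p. the first minimum is at most $1-\eta$ or the second is at most $1-\eta'$. By Lemma 1a), the returned direction then has a Fisher ratio bounded away from zero. With a single speaker, w.h.p. neither inequality holds. ∎

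## IV. Comparison With Disjoint Threads

Take two speakers with $\pi_1=\pi_2=1/2$. Consider FLsD with consecutive windows of a fixed length $\ell\ge2$, where $\ell$ divides $n$. Let $\chi=1$ for odd $\ell$ and $\chi=0$ for even $\ell$, and set

$$\Lambda_\ell=\frac{\big(\ell-1-p(\ell^2-\chi)\big)_+^2}{\ell-1}.$$

*Theorem 5:* This design succeeds if $\kappa^2<\rho^2\Lambda_\ell$, and fails on some admissible sequence if $\kappa^2>\rho^2\Lambda_\ell$. As $p\to0$, $\Lambda/\max_\ell\Lambda_\ell\to9/4$.

*Proof:* Code the speakers as $\pm1$, and let $H=(\ell\Pi-I)/\sqrt{\ell-1}$. Then

$$\sqrt{\ell-1}\,\operatorname{sc}(H)=\frac1n\sum_{\text{windows}}(\text{sum of labels})^2-1+o(1).$$

A window contributes $\ell^2$ to the sum if it contains no change, and at least $\chi$ otherwise. So the right side is at least $\ell-1-p(\ell^2-\chi)-o(1)$. If $\kappa^2<\rho^2\Lambda_\ell$, then $H$ is regular and $Q_H^{-1}$ is an increasing affine function of $I-\Pi$. Lemma 1 gives success.

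For the converse, take $\rho_1=\rho$. Put one change after frame $\lfloor\ell/2\rfloor$ in each of the first $\min(\lfloor pn\rfloor,n/\ell)$ windows, and split the remaining frames into two nearly equal turns. This sequence is admissible and has $\operatorname{sc}(H)\le\sqrt{\Lambda_\ell}+o(1)$. Up to $o(1)$ in norm, $H$ is the only operator that Lemma 2 requires us to check. Since $Y^\top HY=\rho n\operatorname{sc}(H)+o_P(n)$, the design fails.

Finally, $\Lambda_\ell\le(\ell-1)(1-p(\ell+1))_+^2\le4/(27p)$, with asymptotic equality for $\ell\sim1/(3p)$. On the other hand, $\Lambda\sim2L/3=1/(3p)$. ∎

Table I evaluates these formulas. With a mean turn of four frames, every window length fails on some sequence for every $\gamma>0$, whereas the overlapping design has a positive threshold.

**TABLE I.** Threshold for $d/(n-d)$, in units of $\rho^2$, for two equally active speakers

| Mean turn length $1/p$ | Best disjoint windows | Overlapping design | Ratio |
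|---|---|---|---|
| 4 | 0 | 0.50 ($L=2$) | $\infty$ |
| 10 | 0.72 ($\ell=3$) | 2.40 ($L=5$) | 3.33 |
| 20 | 2.16 ($\ell=7$) | 5.70 ($L=10$) | 2.64 |
| 100 | 13.94 ($\ell=33$) | 32.34 ($L=50$) | 2.32 |

## V. Discussion

In the model studied here, the trade-off between short and long threads has an exact solution: use all windows of the length $L$ in (4), combined as in (5). No fixed design has a higher threshold for its leading direction. For integer $L$, threads selected from the recording do go further, into a range where low-degree polynomials cannot detect the speakers in the sense of Theorem 3.

The exact threshold under unlimited computation remains open, but the second moment argument of [17] limits the possible gain for detection. Take two equally active speakers and an integer $L$. Draw independent labels on a fixed grid of spacing $L$, let $\Sigma=I$, and let the means be $\pm\sqrt{\rho/(1-\rho)}\,\mathbf e$ for a uniform unit vector $\mathbf e$. With $b=L\rho/(1-\rho)$ and $L\mid n$, the second moment of the likelihood ratio against pure noise is

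$$\mathbb E\cosh(b\,\mathbf e^\top\mathbf e')^{n/L}\le\big(1-nb^2/(Ld)\big)^{-1/2}$$

whenever $nb^2<Ld$. Hence no test has vanishing error when $\gamma>L\rho^2/(1-\rho)^2$. This bound is asymptotically $\frac32\gamma_*$ as $L\to\infty$ with $\rho^2L\to0$.

The results concern the onset of a nonvanishing Fisher ratio in one direction. They do not give the best attainable ratio below the threshold. They also assume noise that is independent across frames, which the overlapping texture features of [1] do not satisfy, and the design has not been evaluated on speech.

## Appendix

We use two published results.

*Gordon's comparison [18]:* Let $G$, $\mathbf g$, $\mathbf h$ have independent standard normal entries. Let $\mathbf u,\mathbf w$ range over unit spheres and $\mathbf v$ over a compact set, and let $\psi(\mathbf u,\mathbf v)$ be continuous. Then

$$\mathbb E\min_{\mathbf w,\mathbf v}\max_{\mathbf u}\{\mathbf u^\top G\mathbf w+\psi\}\ge\mathbb E\min_{\mathbf w,\mathbf v}\max_{\mathbf u}\{\mathbf g^\top\mathbf u+\mathbf h^\top\mathbf w+\psi\}.$$

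*The Marchenko–Pastur theorem with signed weights [19]:* Let $G_1$ be an $m_1\times d_1$ standard Gaussian matrix with $m_1/d_1\to y\in(0,\infty)$. Let $B_1$ be real diagonal, with limiting spectral distribution $\mu_B$. The spectral distribution of $G_1^\top B_1G_1/d_1$ converges weakly, in probability, to a deterministic $\mu_W$. Its transform $s(z)=\int(x-z)^{-1}d\mu_W(x)$ satisfies

$$1+zs(z)=y\int\frac{b\,s(z)}{1+b\,s(z)}\,d\mu_B(b),\qquad\operatorname{Im}z>0.\tag{13}$$

Identify $\mathcal H$ with $\mathbb R^m$. For $Q\succ0$, define the cone $\mathcal C_Q=\{\mathbf v:\mathbf v^\top Q^{-1}\mathbf v\le\|\mathbf v\|^2\}$. For $\mathbf v\in\mathcal C_Q$ we have $\|\mathbf x-\mathbf v\|^2\ge\|\mathbf x\|^2-2\mathbf x^\top\mathbf v+\mathbf v^\top Q^{-1}\mathbf v$. Minimizing the right side over all $\mathbf v$ gives

$$\operatorname{dist}(\mathbf x,\mathcal C_Q)^2\ge\mathbf x^\top(I-Q)\mathbf x.\tag{14}$$

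*Lemma 4:* Let $Q\succ0$ and $\mathbf x$ be deterministic, with $\operatorname{tr}Q^2\le Mm$, $\|\mathbf x\|^2\le Mm$ and

$$\operatorname{tr}(I-Q)+\mathbf x^\top(I-Q)\mathbf x\ge d_0+\eta m\tag{15}$$

for some $\eta>0$. There is $\theta=\theta(M,\eta)>0$ such that, for large $m$ and with probability at least $1-e^{-\theta m}$,

$$\min_{\|\mathbf w\|=1}\operatorname{dist}(\mathbf x+G\mathbf w,\mathcal C_Q)\ge\theta\sqrt m .$$

*Proof:* Apply Gordon's comparison with $\psi=\mathbf u^\top(\mathbf x-\mathbf v)$, exhausting $\mathcal C_Q$ by compact sets. The expectation of the minimum is at least $\mathbb E\operatorname{dist}(\mathbf x+\mathbf g,\mathcal C_Q)-\sqrt{d_0}$.

The form $(\mathbf x+\mathbf g)^\top(I-Q)(\mathbf x+\mathbf g)$ has the left side of (15) as its mean. Its variance is $2\operatorname{tr}(I-Q)^2+4\|(I-Q)\mathbf x\|^2$. This is $O(m^{3/2})$, because $\|Q\mathbf x\|^2\le\|Q\|\,\mathbf x^\top Q\mathbf x$ and (15) implies $\mathbf x^\top Q\mathbf x=O(m)$. By (14), the expectation of the minimum is at least $\sqrt{d_0+\eta m}-\sqrt{d_0}-o(\sqrt m)$. The minimum is a 1-Lipschitz function of $G$, so Gaussian concentration completes the proof. ∎

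*Lemma 5:* Let $0<\gamma'<\gamma$, and let $Q\succ0$ satisfy $\operatorname{tr}Q=\operatorname{tr}Q^2=(1-\gamma')m$. W.h.p., $\operatorname{range}(G)$ contains a nonzero vector of $\mathcal C_Q$.

*Proof:* Diagonalize $B=Q^{-1}-I$, with eigenvalues $b_1\le\dots\le b_m$. We have $b_1<0$, since otherwise the trace conditions would force $Q=I$. The function

$$\varphi(t)=\frac1m\sum_i\frac{tb_i}{1+tb_i}\tag{16}$$

is concave on the interval where $I+tB\succ0$. The trace conditions give $\varphi(1)=\gamma'$ and $\varphi'(1)=0$, so $\varphi\le\gamma'$ on that interval. Rescale $B$ so that $b_1=-1$. Then $\varphi\le\gamma'$ on $[0,1)$.

Put $t_0=(\gamma-\gamma')/5$, and discard the $q$ coordinates with $b_i>t_0^{-2}$. For $t\ge t_0$, each discarded summand in (16) is at least $1-t_0$. For $t<t_0$, each retained summand exceeds its value at $t_0$ by at most $2t_0$. With $d_1=d_0-q$ and $m$ large, it follows that

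$$\sum_{\text{retained}}\frac{tb_i}{1+tb_i}\le(\gamma'+3t_0)m-q\le d_1-t_0m,\qquad0\le t<1.\tag{17}$$

In particular $d_1\ge t_0m$. The vectors of $\operatorname{range}(G)$ that vanish on the discarded coordinates form the range of an $(m-q)\times d_1$ standard Gaussian matrix $G_1$. Let $B_1$ be the retained part of $B$, and $W=G_1^\top B_1G_1/d_1$. It suffices to show that $\Pr(W\succeq0)\to0$.

Otherwise, pass to a subsequence on which this probability stays bounded away from zero and the limits $y$ and $\mu_B$ exist. Then $\mu_W$ is supported on $[0,\infty)$. Let $\mathbf g_1^\top$ be the first row of $G_1$. The matrix $W_1=W+\mathbf g_1\mathbf g_1^\top/d_1$ is independent of $\mathbf g_1$ and has the same limiting distribution as $W$. For $x>0$, the event $W\succeq0$ implies $W_1\succeq0$ and

$$\mathbf g_1^\top(W_1+xI)^{-1}\mathbf g_1/d_1<1 .$$

On $\{W_1\succeq0\}$, the left side is $s(-x)+o_P(1)$. Hence $s(-x)\le1$ for all $x>0$, and strict monotonicity gives $0<s(-x)<1$. We may therefore let $z\to-x$ in (13). By (17), $1-xs(-x)\le1-t_0$, which is false for $x<t_0$. ∎

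*Proof of Lemma 1:* Write $Q=Q_H$. Its spectrum lies in a compact subset of $(0,\infty)$ depending only on $M$, and both $\operatorname{tr}Q$ and $\operatorname{tr}Q^2$ equal $(1-\gamma)m+O(1)$. For a small $\eta>0$, to be fixed in part b), put

$$B=Q^{-1}-(1-\eta)I,\qquad W=G^\top BG .$$

*Part a).* The matrix $\tilde Q=(Q^{-1}+\frac\eta2I)^{-1}$ has $\operatorname{tr}(I-\tilde Q)\ge\gamma m+\Omega(\eta m)$. Lemma 4 with $\mathbf x=0$ gives

$$W\succeq\tfrac\eta2\,G^\top G\tag{18}$$

with probability $1-e^{-\Omega(n)}$. For small $\theta$, a union bound gives (18) for the whole family. If $\Phi_H(\mathbf s,\mathbf w)\le1-\eta$, then $(Y\mathbf s+G\mathbf w)^\top B(Y\mathbf s+G\mathbf w)\le0$, and so

$$\tfrac\eta2\|G\mathbf w\|^2\le\|B\|\,\|Y\mathbf s\|\,\big(2\|G\mathbf w\|+\|Y\mathbf s\|\big).$$

Thus $\|\mathbf w\|=O(\|\mathbf s\|)$, and (3) bounds $F$ from below. For a single speaker, $X$ is itself standard Gaussian and (18) gives the last claim.

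*Part b).* Choose a speaker $c$ for which $\mathbf z=\sqrt n\,\mathbf u_c/\|\mathbf u_c\|$ has $\mathbf z^\top H\mathbf z\ge n\operatorname{sc}(H)$. Write $\mathbf z=J\sum_i\lambda_if_i(c(\cdot))$, so that $\sum_i\lambda_i^2\to1$. Let $\mathbf y$ combine the columns of $Y$ with coefficients $\lambda_i/\sqrt{\rho_i}$. Then $\mathbf y=\mathbf z+\sigma\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian in $\mathcal H$ and $1+\sigma^2\le1/\rho+o(1)$. By regularity, $\mathbf y^\top H\mathbf y/\|\mathbf y\|^2\ge\kappa+\alpha-o_P(1)$. Since $(1-\gamma)(1+\kappa^2)=1$,

$$\mathbf y^\top Q\mathbf y/\|\mathbf y\|^2\ge1+\alpha\sqrt{\gamma(1-\gamma)}-o_P(1).\tag{19}$$

On the event (18),

$$\min_{\mathbf w}\,(\mathbf y+G\mathbf w)^\top B(\mathbf y+G\mathbf w)=\mathbf y^\top T\mathbf y,\qquad T=B-BGW^{-1}G^\top B .$$

It suffices to show that this is negative. Work in an eigenbasis of $B$, with eigenvalues $b_i$, and let $\mathbf g_i^\top$ be the rows of $G$. Put

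$$W_i=W-b_i\mathbf g_i\mathbf g_i^\top,\qquad\tau_i=\mathbf g_i^\top W_i^{-1}\mathbf g_i,\qquad\tau=\operatorname{tr}W^{-1}.$$

The argument for (18) also applies with one coordinate removed. So for fixed $\eta$, w.h.p. all eigenvalues of $W$ and of every $W_i$ are positive and of order $m$. In particular, $1+b_i\tau_i\ge\lambda_{\min}(W)/\lambda_{\max}(W_i)$ is bounded away from zero.

The vector $\mathbf g_i$ is independent of $W_i$ and of the other rows. Moreover, $W_i^{-1}-W^{-1}$ has rank at most one and norm $O(1/m)$. Gaussian tail bounds and a union bound therefore give, in probability,

$$\max_i|\tau_i-\tau|\to0,\qquad\max_{i\ne j}|\mathbf g_i^\top W_i^{-1}\mathbf g_j|\to0 .$$

The Sherman–Morrison formula yields

$$d_0=\sum_i\frac{b_i\tau_i}{1+b_i\tau_i},\qquad T_{ii}=\frac{b_i}{1+b_i\tau_i},\qquad T_{ij}=-\frac{b_ib_j\,\mathbf g_i^\top W_i^{-1}\mathbf g_j}{1+b_i\tau_i}\quad(i\ne j).$$

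With $\varphi$ as in (16), the first identity gives $\varphi(\tau)=\gamma+o_P(1)$. From here on, implied constants depend only on $M$. For small $\eta$ and large $m$, the trace conditions give $\gamma\le\varphi(1)\le\gamma+O(\eta)$ and $\varphi'(1)=O(\eta)$. Since $\operatorname{tr}(I-Q)^2/m\to\gamma$, we also have $\varphi''\le-\Omega(1)$ on a fixed neighborhood of $1$. By concavity, $\varphi(t)\le\gamma-\eta$ whenever $|t-1|$ exceeds a sufficiently large multiple of $\sqrt\eta$. Hence, w.h.p., $\tau=1+O(\sqrt\eta)$ and $T_{ii}=1-Q_{ii}+O(\sqrt\eta)$ for all $i$.

Changing the signs of rows of $G$ preserves its law and conjugates $T$ by the same signs. Over independent random signs, the off-diagonal part of $\mathbf y^\top T\mathbf y$ has mean zero and variance at most $2\|\mathbf y\|^4\max_{i\ne j}T_{ij}^2$. As $\mathbf y$ is independent of $G$, this part is $o_P(\|\mathbf y\|^2)$. Together with (19), w.h.p.

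$$\mathbf y^\top T\mathbf y/\|\mathbf y\|^2\le-\alpha\sqrt{\gamma(1-\gamma)}+O(\sqrt\eta).$$

This is negative once $\eta$ is small in terms of $M$ and $\alpha$. ∎

*Proof of Lemma 2:* Put $\alpha=\frac12(1-\gamma)\kappa(\kappa-\kappa_0)$. Fix $\gamma'<\gamma$ close to $\gamma$, and let $\kappa'=\sqrt{\gamma'/(1-\gamma')}$. We show that w.h.p. $F(\hat{\mathbf a})\le2(\gamma-\gamma')/\alpha$. Letting $\gamma'\uparrow\gamma$ then proves the lemma. Let $a_1$ be the smallest eigenvalue of $A$. Passing to subsequences, we may treat two cases separately.

Suppose first that $a_1$ has multiplicity at least $(1-\gamma')m$. Its eigenspace meets $\operatorname{range}(X)$ in dimension at least $d-\gamma'm=\Omega(n)$, and $X\hat{\mathbf a}$ is a uniform unit vector of this intersection. The map $X\mathbf a\mapsto\mathbf s$ has rank $r$ and norm $O(n^{-1/2})$, while $\|\hat{\mathbf a}\|=\Omega(n^{-1/2})$. Thus $F(\hat{\mathbf a})=O_P(1/n)$.

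Suppose now that the multiplicity is smaller. As $x$ increases from $-\infty$ to $a_1$, the ratio

$$\big(\operatorname{tr}(A-xI)^{-1}\big)^2\big/\operatorname{tr}(A-xI)^{-2}$$

moves continuously from $m$ to that multiplicity. It therefore equals $(1-\gamma')m$ at some $x<a_1$. A positive multiple $Q$ of $(A-xI)^{-1}$ then has $\operatorname{tr}Q=\operatorname{tr}Q^2=(1-\gamma')m$. The designs $A$ and $Q^{-1}$ have the same minimizers, so Lemma 5 gives $X\hat{\mathbf a}\in\mathcal C_Q$ w.h.p.

Write $Q=(1-\gamma')(I+\kappa'H)$. Then $H$ is a decreasing function of $A$ with $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=m$. By (7), w.h.p.

$$Y^\top(I-Q)Y\succeq\big((1-\gamma')\kappa'(\kappa'-\kappa_0)-o_P(1)\big)nI\succeq\alpha nI .$$

Condition on such a $Y$ with $\|Y\|\le2\sqrt n$. Put $s_0^2=2(\gamma-\gamma')/\alpha$ and $s_1=3/\sqrt\alpha$.

For $s_0\le\|\mathbf s\|\le s_1$, the vector $\mathbf x=Y\mathbf s$ satisfies (15) with $\eta=(\gamma-\gamma')/2$. Apply Lemma 4 on a sufficiently fine finite net of this shell in $\mathbb R^r$. The distance to $\mathcal C_Q$ is $2\sqrt n$-Lipschitz in $\mathbf s$. So w.h.p. no vector $Y\mathbf s+G\mathbf w$ with $\|\mathbf w\|=1$ and $\mathbf s$ in the shell lies in $\mathcal C_Q$.

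For $\|\mathbf s\|>s_1\|\mathbf w\|$, inequality (14) and the bound $\|G\|\le3\sqrt n$, valid w.h.p., give

$$\operatorname{dist}(Y\mathbf s+G\mathbf w,\mathcal C_Q)\ge\sqrt{\alpha n}\,\|\mathbf s\|-3\sqrt n\,\|\mathbf w\|>0 .$$

Hence $\hat{\mathbf a}=(\mathbf s,\mathbf w)$ has $\|\mathbf s\|<s_0\|\mathbf w\|$ w.h.p., and (3) gives $F(\hat{\mathbf a})\le s_0^2$. ∎
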